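# The Cost of Sparse Oblique Splits Jumps at SID Constant One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees with $s$-sparse oblique splits are consistent under Sufficient Impurity Decrease (SID), which asks that in every cell some split leave at most a fraction $\alpha$ of the variance. The known guarantee searches about $\binom ps$ directions among $p$ features. We show that the need for this search has a sharp threshold at $\alpha=1/2$. For every $\alpha>1/2$ and every $s\ge2$, we construct a model in the SID class whose binary response is independent of any $s-1$ features. Learning it takes order $p^s$ statistical queries. Forests of greedy trees with $o(p^s)$ candidate directions per tree and depth $o(p)$ fail on it at every sample size. For $\alpha<1/2$ and feature densities bounded away from zero, we prove that every level set of the regression function is an $s$-sparse halfspace. Axis-aligned CART then succeeds with order $p$ queries. Both orders are exact.

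## 1 Introduction

Oblique trees split on linear combinations of features, which lets them detect interactions that axis-aligned trees miss. The price is a much larger search at each node. Chi (2025) quantified this price for the class $\mathrm{SID}(\alpha,s)$. A tree of depth $H$ has squared bias of order $\alpha^H$, provided that it samples about $\binom ps$ weight vectors, up to logarithmic and accuracy factors. That paper interprets the budget as a trade-off between computation and accuracy, and asks whether faster algorithms can keep the guarantee. Its theorem shows that the budget is sufficient. The evidence that it is necessary comes from experiments with the $s$-dimensional XOR function.

XOR cannot settle the question for a given $\alpha$, because it forces $\alpha\ge s/(s+1)$ (Remark 1). As XOR becomes harder to find, the promised rate also deteriorates, and a class such as $\mathrm{SID}(0.6,s)$ contains no XOR at all. One might therefore expect the cost to be governed by $\alpha$ and not by $s$. If some split removes 40% of the variance in *every* convex cell, it seems that a few features should already reveal the signal.

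We show that this expectation holds below $\alpha=1/2$ and fails above it. For fixed $s\ge2$ and a small fixed target risk, the statistical query cost of learning the class over positive, bounded feature densities is

$$
\mathrm{Cost}_p\asymp\begin{cases}p,&\alpha<1/2,\\ p^s,&\alpha>1/2.\end{cases}\tag{1}
$$

Our first contribution is the example behind the second line. Its regression function alternates in sign across $2s$ parallel slabs, and its feature density makes all marginal signals of order below $s$ cancel. Oscillation usually spreads the variance over many slabs, so that no single split captures much of it. We choose the amplitudes so that, by Prékopa's theorem, at most two slab boundaries matter in any convex cell. The better one captures almost half of the variance.

Our second contribution shows that the constant $1/2$ cannot be lowered. Two opposite splits of a line cannot both explain more than half of the variance. This forces the regression function to be monotone along lines, and then forces its level sets to be sparse halfspaces.

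Section 2 describes the setting. Section 3 gives the example and the lower bounds, and Section 4 treats $\alpha<1/2$. Proofs are in the Supplementary Material.

### 1.1 Related work

SID was introduced for axis-aligned splits by Chi et al. (2022) and developed by Mazumder and Wang (2023) and Xu et al. (2026). We use the oblique version of Chi (2025).

The closest lower bounds concern parity and its relatives. Sparse parities are hard for statistical queries (Blum et al., 1994; Kearns, 1998). For sparse functions of independent features, the query cost is determined by the leap exponent (Abbe et al., 2023; Joshi et al., 2024). Tan et al. (2024) prove finite-sample lower bounds for greedy axis-aligned trees on functions that violate axis-aligned SID. We know of no earlier lower bound whose exponent grows with $s$ while $\alpha$ stays fixed.

Once the example is built, Theorem 2 follows from the orthogonality argument of Blum et al., and Theorem 3 adapts the path coupling of Tan et al. Theorem 5 converts correlation with a linear function into an axis-aligned split, as in Kalai (2004) and Klusowski and Tian (2024). Proposition 7 borrows the idea of composing with a gapped majority from Bouland et al. (2017).

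### 1.2 Notation

A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $x_U$ for the coordinates of $x$ in $U\subseteq\{1,\dots,p\}$, and $|A|$ for volume or cardinality. A *cell* is the intersection of $[0,1]^p$ with finitely many halfspaces. The relation $\asymp$ refers to $p\to\infty$ with all other parameters fixed.

## 2 The SID class and the cost of learning it

### 2.1 Sufficient impurity decrease

Let $X\in[0,1]^p$, $p\ge2$, have density $f$. Let $|Y|\le1$ and $m(X)=\mathbb E(Y\mid X)$. The risk of $\widehat m$ is $\int(\widehat m-m)^2f$. For a set $t$, put

$$V(t)=\min_\beta\mathbb E[(m(X)-\beta)^2\mathbf 1_{X\in t}].$$

A split $(w,c)$ divides $t$ into $t^+=t\cap\{w^\top x>c\}$ and $t^-=t\setminus t^+$. Its *gain* is $V(t)-V(t^+)-V(t^-)$. Let $\Delta_s(t)$ be the supremum of the gain over $s$-sparse unit vectors $w$ and $c\in\mathbb R$.

**Condition 1** (Chi, 2025). For every cell $t$, $\Delta_s(t)\ge(1-\alpha)V(t)$. We then write $m\in\mathrm{SID}(\alpha,s)$.

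**Condition 2.** (a) $f\le D$. (b) $\operatorname{ess\,inf}f>0$.

Part (a) is Chi's assumption for continuous features. Part (b) is qualitative, and none of our bounds depends on the value of the infimum. Let $\mathcal P_p(\alpha,s,D)$ be the set of laws satisfying both conditions.

**Remark 1.** Let $\chi$ be the $\pm1$ parity of $s\ge2$ coordinates of a uniform binary vector, and let $h$ be the indicator of a halfspace. Since $h$ is monotone in each coordinate, each of its $s$ relevant first-order Fourier coefficients is at least $|\mathbb Eh\chi|$ in absolute value. Parseval's identity gives $(s+1)(\mathbb Eh\chi)^2\le\operatorname{Var}h$. The gain at the root is therefore at most $1/(s+1)$, so $\alpha\ge s/(s+1)$.

### 2.2 Statistical queries

A statistical query algorithm adaptively chooses $q$ functions $\phi(x,y)$ with values in $[-1,1]$. For each, it receives some number within $\tau$ of $\mathbb E\phi(X,Y)$. A *least-squares query* has the form $g(x)$ or $yg(x)$ with $|g|\le1$. Gains and leaf means are computed from such queries.

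Following Joshi et al. (2024), we measure cost by $q/\tau^2$. Let $\mathrm{Cost}_p(\alpha,s,D,\epsilon)$ be the infimum of this cost over algorithms that attain risk at most $\epsilon$ with probability at least $1/2$, for every law in $\mathcal P_p(\alpha,s,D)$ and all admissible answers.

## 3 Analysis above one half

### 3.1 An example with no low-order signal

**Example 1.** Fix $\alpha\in(1/2,1)$, $2\le s\le p$ and $D>1$. Put

$$r=\frac{2\alpha-1}4,\qquad \eta=\min\{D-1,\tfrac12\},\qquad\delta=\frac\eta{2s}.$$

For $z\in[0,1]^s$, let $u(z)=z_1+\dots+z_s$. Cut the corner $\mathcal C=\{u<s\delta\}$ into the slabs

$$A_j=\{j\delta/2\le u<(j+1)\delta/2\},\qquad j=0,\dots,2s-1.$$

Let $a_j=r^{j(j+1)}$ and $a_*=a_{2s-1}$. Define $m_0=(-1)^ja_j$ on $A_j$, and $m_0=0$ outside $\mathcal C$.

Let $Q=[0,\delta]^s$. For $0<\kappa<\infty$, put $\omega_\kappa(z)=e^{-\kappa\operatorname{dist}(z,Q)}$, and put $\omega_\infty=\mathbf 1_Q$. Define

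$$
\psi_\kappa=\sum_{j=0}^{2s-1}\Big(\frac{a_*}{a_j}\omega_\kappa-1\Big)\mathbf 1_{A_j},\qquad
f_\kappa=1+\prod_{i=1}^s(I-J_i)\,\psi_\kappa,\tag{2}
$$

where $J_ig(z)=2\cdot\mathbf 1_{z_i>1/2}\int_0^1g\,dz_i$. Given $U$ with $|U|=s$, let $X$ have density $f_\kappa(x_U)$. Let $Y\in\{-1,1\}$ have conditional mean $m(X)=m_0(X_U)$. Call this law $P_{U,\kappa}$.

Inside the corner, the density is inversely proportional to $|m_0|$, so that $f_\infty m_0$ is a square wave on $Q$. The operators $J_i$ adjust the density elsewhere so that the features alone show no low-order trace of $U$.

**Theorem 1.** *In Example 1, the following hold.*

1. *For every $\kappa\in(0,\infty]$, $f_\kappa$ is a density bounded by $D$. It is bounded away from zero if $\kappa<\infty$.*
2. *For every $\kappa\in(0,\infty]$ and every $p\ge s$, $m\in\mathrm{SID}(\alpha,s)$.*
3. *Under $P_{U,\infty}$ and for each $j\in U$, the $p-1$ features other than $X_j$ are independent and uniform, and $Y$ is a fair sign independent of them.*
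4. *Under $P_{U,\infty}$, $\sigma^2:=\mathbb E\,m(X)^2$ is positive and depends only on $(\alpha,s,D)$.*

Thus an $s$-sparse split removes nearly half of the variance in every cell when $\alpha$ is near $1/2$. Yet omitting any one relevant feature destroys all information about $Y$.

### 3.2 Lower bounds on computation

**Theorem 2.** *Let $\alpha\in(1/2,1)$, $s\ge2$, $D>1$ and $\binom ps\ge64/\sigma^2$. Suppose that an algorithm with $q$ queries of tolerance $\tau$ attains risk at most $\sigma^2/4$, with probability at least $1/2$, on every law in $\mathcal P_p(\alpha,s,D)$ with binary response. Then*

$$q\ge\frac{\tau^2}{16}\binom ps.$$

*For algorithms using least-squares queries, the same bound holds when $Y=m(X)+\varepsilon$ with independent centered noise of any fixed law.*

The last assertion covers the additive model of Chi (2025). The bound concerns a fixed risk, so it rules out every rate of convergence, including the SID rate.

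We next turn to trees computed from an actual sample. Chi's *one-shot tree* draws $B$ weight vectors independently of the data, each with at most $s'$ nonzero entries. At each node it takes the least-squares split among the candidates $(w_k,w_k^\top X_i)$. We break ties by a data-independent ordering of the pairs $(k,i)$.

**Theorem 3.** *Draw $U$ uniformly and sample $n$ observations from $P_{U,\infty}$. For every $n$, a one-shot tree of depth at most $H$ has expected risk at least*

$$\sigma^2-2B\binom{s'}s\Big/\binom ps-\frac{2s^2s'H}{p-1}.\tag{3}$$

*The same bound holds for an average of any number of such trees, each with its own candidates and with or without bagging. If $B$ fresh vectors are drawn at each node, as in Forest-RC (Breiman, 2001), it holds with $BH$ in place of $B$.*

Under this tie-breaking rule, Chi's progressive tree with finite $B$ eventually equals the one-shot tree, by the memory transfer property. Hence the factor $\binom ps$ in the required size of $B$ cannot be reduced, even with unlimited data and with refinement run to convergence.

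## 4 Analysis below one half

### 4.1 Level sets are sparse halfspaces

**Theorem 4.** *Assume Conditions 1 and 2 with $\alpha<1/2$. For every $c$, the set $\{m>c\}$ is, up to a null set, empty, the whole cube, or $\{x\in[0,1]^p:w^\top x>b\}$ for an $s$-sparse unit vector $w$.*

No smoothness of $m$ or $f$ is assumed. The vector $w$ may vary with $c$, but the halfspaces are nested. This is enough for axis-aligned splits to make progress.

**Theorem 5.** *Under the assumptions of Theorem 4, let $\mathcal T$ be a finite partition of the cube and let $R=\sum_{t\in\mathcal T}V(t)$. Then*

$$\sum_{t\in\mathcal T}\Delta_1(t)\ge\frac{(R/45)^{10}}{(sD)^4}.\tag{4}$$

*Consequently, population CART of depth $H$ has risk at most $C(s^4D^4/H)^{1/9}$, where $C$ is an absolute constant.*

We have not optimized the exponents. What matters for (1) is that the bound does not involve $p$.

**Corollary 6.** *Fix $s\ge2$, $D>1$ and $\alpha\in[0,1)\setminus\{1/2\}$. For every sufficiently small $\epsilon>0$, $\mathrm{Cost}_p(\alpha,s,D,\epsilon)$ satisfies (1). Both upper bounds are attained by greedy trees using least-squares queries.*

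### 4.2 Densities that may vanish

Condition 2(b) cannot be dropped from these results on level sets and CART. Without it, greedy search can be blind for every $\alpha>0$, even with no noise and a signal of unit variance.

**Proposition 7.** *For every $\alpha\in(0,1)$ and $s\ge2$, there are constants $D$ and $k$ with the following property. For all $p\ge k$, there is a model with $f\le D$ and $m\in\mathrm{SID}(\alpha,s)$ in which $Y=m(X)$ is a fair sign independent of any $s-1$ features. Both $f$ and $m$ depend only on the same $k$ features.*

Place these $k$ features at random. A cell and a direction have zero gain unless together they involve $s$ of the $k$ features. By a union bound, a search of bounded depth and sparsity that observes only population gains needs order $p^s$ evaluations to find a nonzero one. This statement is weaker than Theorem 2, because here the feature distribution itself reveals the relevant coordinates.

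## 5 Discussion

The search budget of Chi (2025) has the right order in $p$ for every fixed $\alpha>1/2$. For $\alpha<1/2$ and positive densities, consistency needs no oblique search at all, although we do not claim that CART attains the SID rate there.

The lower bounds have several limits. The constant $\sigma^2$ is exponentially small in $s^2$, so they are intended for fixed $s$, as in Chi's theorem. The positive densities used in Theorem 2 have infima that depend on $\tau$. Query bounds do not constrain every algorithm; for parity, fast matrix multiplication lowers the exponent by a constant factor (Valiant, 2015). Finally, the bound for unrestricted queries uses a binary response. Under independent additive noise, queries involving $Y^2$ detect $U$ in Example 1, although least-squares queries do not.

We leave open the endpoint $\alpha=1/2$ and the case of exactly uniform features.

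# Supplementary Material

## A Proofs of Theorems

### A.1 Proof of Theorem 1

**Parts 1, 3 and 4.** The operators $J_i$ commute, and $\int(I-J_i)g\,dz_i=0$ for every $g$. Hence $f_\kappa-1$ integrates to zero in each coordinate.

Write $J_S=\prod_{i\in S}J_i$, so that $f_\kappa-1=\sum_S(-1)^{|S|}J_S\psi_\kappa$. We have $|\psi_\kappa|\le1$, and $\psi_\kappa$ vanishes outside $[0,\eta/2)^s$. Therefore $|J_S\psi_\kappa|\le\eta^{|S|}$, and $J_S\psi_\kappa$ vanishes outside the box

$$\{z_i>1/2\text{ for }i\in S,\quad z_i<\eta/2\text{ for }i\notin S\}.$$

These boxes are disjoint. It follows that

$$f_\kappa=(a_*/a_j)\,\omega_\kappa\le1\ \text{ on }A_j,\qquad |f_\kappa-1|\le\eta\ \text{ outside }\mathcal C.\tag{A.1}$$

This proves part 1.

Since $Q\subseteq\mathcal C$ up to one point, (A.1) gives $f_\infty m_0=a_*(-1)^{\lfloor2u/\delta\rfloor}\mathbf 1_Q$ almost everywhere. As $z_i$ runs through $[0,\delta]$, this square wave runs through one full period. So $f_\infty m_0$ also integrates to zero in each coordinate.

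Let $P_0$ be the law under which $X$ is uniform and $Y$ is an independent fair sign. Then

$$\frac{dP_{U,\infty}}{dP_0}=1+h_U,\qquad h_U(x,y)=(f_\infty-1)(x_U)+y\,(f_\infty m_0)(x_U).\tag{A.2}$$

The function $h_U$ integrates to zero in each $x_j$ with $j\in U$, which proves part 3. Part 4 follows from $\sigma^2\ge a_*|A_0|=a_*(\delta/2)^s/s!$.

**Part 2.** Fix a cell $t$ with $V(t)>0$. Put $N=2s$ and $\theta=r^2$, and note that $r<1/4$. Let $A_N=[0,1]^s\setminus\mathcal C$ and $a_N=0$. For $0\le j\le N$, define

$$v_j=(-1)^ja_j,\quad \pi_j=\mathbb P(X_U\in A_j\mid X\in t),\quad e_j=a_j^2\pi_j,\quad T_j=\sum_{i>j}\pi_i,\quad g_j=e_jT_j.$$

Since $a_{j+1}\le\theta a_j$, for $i<j$ we have

$$(1-\theta)a_i\le(-1)^i(v_i-v_j)\le(1+\theta)a_i.\tag{A.3}$$

Consequently,

$$\operatorname{Var}(m(X)\mid X\in t)=\sum_{i<j}\pi_i\pi_j(v_i-v_j)^2\le(1+\theta)^2\sum_jg_j.\tag{A.4}$$

*Step 1: Log-concavity.* Prékopa's theorem states that integrating a log-concave function over some of its variables leaves a log-concave function of the others (Prékopa, 1973). The set $t$ is convex and $\omega_\kappa$ is log-concave. Hence

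$$W(\rho)=\int_t\omega_\kappa(x_U)\,\mathbf 1\{\rho\delta/2\le u(x_U)<(\rho+1)\delta/2\}\,dx$$

is log-concave on $\mathbb R$. By (A.1), $e_j$ is proportional to $a_jW(j)$ for $j<N$. Also $a_{j-1}a_{j+1}\le r^2a_j^2$, and $e_N=0$. Thus $\{j:e_j>0\}$ is an interval of integers, and

$$e_{j-1}e_{j+1}\le r^2e_j^2\qquad(1\le j<N).\tag{A.5}$$

*Step 2: Two terms dominate.* Let $l$ be the smallest index with $e_{l+1}<re_l$. It exists because $e_N=0$ and some $e_j$ is positive. For $j\ge l$, (A.5) gives $e_{j+1}\le re_j$, and hence $g_{j+1}\le rg_j$.

Now let $1\le j<l$ with $e_j>0$. Then $e_{j+1}\ge re_j$, which has two consequences. First, $e_{j-1}\le re_j$ by (A.5). Second,

$$\pi_j\le\frac{a_{j+1}^2}{ra_j^2}\,\pi_{j+1}\le r^3T_j,$$

so $T_{j-1}\le2T_j$. Together these give $g_{j-1}\le2rg_j$. The same inequality holds when $e_j=0$, since then $e_{j-1}=0$. Summing geometric series to the left of $l-1$ and to the right of $l$ yields

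$$\sum_jg_j\le\frac2{1-2r}\max_jg_j.\tag{A.6}$$

*Step 3: A split captures the largest term.* Let $k$ maximize $g_k$. For $i<k$ we have $T_i\ge T_k>0$, so $e_i\le e_k$. Therefore

$$\pi_ia_i\le\theta^{k-i}\pi_ka_k,\qquad\pi_i\le\theta^{2(k-i)}\pi_k.$$

In particular, $1-T_k\le\pi_k/(1-\theta^2)$. By (A.3),

$$\Big|\sum_{i\le k<j}\pi_i\pi_j(v_i-v_j)\Big|\ge T_k\pi_ka_k\Big(1-\theta-\frac{\theta(1+\theta)}{1-\theta}\Big)=T_k\pi_ka_k\,\frac{1-3\theta}{1-\theta}.$$

Consider the $s$-sparse split at $u(x_U)=(k+1)\delta/2$. Its gain divided by $\mathbb P(X\in t)$ is the square of the left side divided by $T_k(1-T_k)$. This is at least

$$g_k(1-3\theta)^2\,\frac{1+\theta}{1-\theta}\ge g_k(1-3\theta)^2(1+\theta)^2.$$

Combining this with (A.4) and (A.6),

$$\frac{\Delta_s(t)}{V(t)}\ge\frac{(1-3r^2)^2(1-2r)}2\ge\frac12-2r=1-\alpha.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

If $U\ne U'$, then integrating over a coordinate in $U\setminus U'$ shows that $h_U$ and $h_{U'}$ are orthogonal in $L^2(P_0)$. In the same way, the functions $b_U(x)=(f_\infty m_0)(x_U)$ are orthogonal in $L^2([0,1]^p)$. By (A.1),

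$$\|h_U\|^2=\int(f_\infty-1)^2+f_\infty^2m_0^2\le1,\qquad\|b_U\|^2\le\sigma^2.$$

Each $J_i$ is an $L^1$ contraction, so $f_\kappa\to f_\infty$ in $L^1$. Fix a finite $\kappa$ with $\|f_\kappa-f_\infty\|_1\le\min\{\tau/2,\sigma^2/16\}$. By Theorem 1, every $P_{U,\kappa}$ belongs to $\mathcal P_p(\alpha,s,D)$.

Let the oracle answer $\mathbb E_{P_0}\phi$ whenever this is admissible. Fix the random seed of the algorithm, and consider the run in which all answers take this form. Let $\widehat m$ be its output. We may clip $\widehat m$ to $[-1,1]$.

By Bessel's inequality, each query in this run satisfies $|\langle\phi,h_U\rangle|\le\tau/2$ for all but $4/\tau^2$ sets $U$. Hence this is the actual run under $P_{U,\kappa}$ for all but $4q/\tau^2$ sets $U$.

Suppose that $\widehat m$ has risk at most $\sigma^2/4$ under $P_{U,\kappa}$. Its risk under $P_{U,\infty}$ is then at most $\sigma^2/2$. That risk is also at least $\sigma^2-2\langle\widehat m,b_U\rangle$, so $\langle\widehat m,b_U\rangle\ge\sigma^2/4$. By Bessel's inequality, this holds for at most $16/\sigma^2$ sets $U$.

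Averaging over the seed gives

$$\frac12\binom ps\le\frac{4q}{\tau^2}+\frac{16}{\sigma^2}\le\frac{4q}{\tau^2}+\frac14\binom ps,$$

which is the stated bound. The last assertion holds because the mean of a least-squares query depends only on $(f,m)$. $\blacksquare$

### A.3 Proof of Theorem 3

Let $X$ be an independent test point. Let $\mathcal E$ be the event that some split on its root-to-leaf path involves a coordinate in $U$. If the path to a leaf $t$ avoids $U$, then $\int_tmf=0$. Leaf values lie in $[-1,1]$, so

$$\mathbb E[\widehat m(X)m(X)]\le\mathbb P(\mathcal E).\tag{A.7}$$

For each coordinate $j$, grow an auxiliary tree in the same way after deleting all candidates that involve $j$, stopping if none remain. Let $\Pi_j$ be the set of coordinates used along the path of $X$ in this tree. Then $|\Pi_j|\le s'H$, and $\Pi_j$ is computed without feature $j$. By Theorem 1(3), $\Pi_j$ is independent of $U$ given $j\in U$. Therefore

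$$\sum_{j=1}^p\mathbb P(j\in U,\ \Pi_j\cap U\ne\emptyset)\le p\cdot\frac sp\cdot\frac{(s-1)s'H}{p-1}.\tag{A.8}$$

The probability that the support of some candidate contains $U$ is at most $B\binom{s'}s/\binom ps$. Suppose that this does not happen and that $\mathcal E$ occurs. The first split on the path that involves $U$ then omits some $j\in U$, and all earlier splits omit $j$ too. Each of these splits still wins at its node after the candidates involving $j$ are deleted. So the $j$th auxiliary path contains them, and $\Pi_j\cap U\ne\emptyset$. With (A.8), this gives

$$\mathbb P(\mathcal E)\le B\binom{s'}s\Big/\binom ps+\frac{s^2s'H}{p-1}.$$

The expected risk is at least $\sigma^2-2\mathbb E[\widehat m(X)m(X)]$, so (3) follows from (A.7).

The left side of (A.7) is linear in $\widehat m$, so the bound passes to averages. For bagging, condition on the resampling indices. For fresh candidates, attach an independent list to each node position in advance. Only the at most $H$ lists on the path matter, and each list is independent of $U$ and of the event that the path reaches its node. $\blacksquare$

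### A.4 Proof of Theorem 4

*Step 1: SID passes to lines.* Fix a unit vector $d$, and write $x=y+\rho d$ with $y\in d^\perp$. Extend $f$ by zero, and put

$$F(y)=(f,fm,fm^2)(y+\cdot\,d)\in L^1(\mathbb R)^3.$$

Almost every $y_0$ is a Lebesgue point of this integrable, separably valued map. Fix such a point, and a compact interval $I$ for which $y_0+Id$ lies in the open cube. For a small cube $\Gamma\subset d^\perp$ centered at $y_0$, the prism $\Gamma+Id$ is a cell.

On the fiber over $y$, any split acts as a threshold on $\rho$, possibly a trivial one. The squared error on that fiber of any predictor with values in $[-1,1]$ changes by at most $2\|F(y)-F(y_0)\|_1$ when $F(y)$ is replaced by $F(y_0)$. Apply Condition 1 to the prism, divide by $|\Gamma|$, and shrink $\Gamma$. We conclude that on the line through $y_0$, weighted by $f$, the best threshold leaves at most a fraction $\alpha$ of the variance in every such interval $I$.

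*Step 2: Monotonicity.* Consider a compact segment of this line. Reparametrize it so that its weight is Lebesgue measure, and let $g$ be the restriction of $m$. Suppose that $g$ is not almost everywhere constant. Let $\mathcal I$ be the family of subintervals on which $g$ has positive variance. This family is path connected, since each member can be enlarged continuously to the whole segment.

For $I\in\mathcal I$, define

$$\gamma_\pm(I)=\sup_{c\in\operatorname{int}I}\ \pm\operatorname{Corr}_I(g,\mathbf 1_{\rho>c}).$$

By Step 1, $\max\{\gamma_+,\gamma_-\}\ge\sqrt{1-\alpha}>1/\sqrt2$. Any two standardized increasing thresholds are nonnegatively correlated, so their $L^2$ distance is at most $\sqrt2$. The Cauchy–Schwarz inequality then gives $\gamma_++\gamma_-\le\sqrt2$.

Thus the sets $\{\gamma_+>1/\sqrt2\}$ and $\{\gamma_->1/\sqrt2\}$ partition $\mathcal I$. Both are open, because each correlation is continuous in the endpoints of $I$. One of them must be all of $\mathcal I$. Replacing $g$ by $-g$ if needed, assume that it is the first.

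Let $G$ be a primitive of $g$. If $G$ is not convex, it lies strictly above its chord throughout the interior of some interval $I$. Then $I\in\mathcal I$, and for every interior $c$,

$$\operatorname{Cov}_I(g,\mathbf 1_{\rho>c})=\frac{\mathrm{chord}(c)-G(c)}{|I|}<0.$$

This contradicts $\gamma_+(I)>0$. Hence, for every direction, $m$ agrees almost everywhere with a monotone function on almost every line in that direction.

*Step 3: Halfspaces.* Suppose that $E_c=\{m>c\}$ and its complement both have positive volume. Let $A$ be either set. By Step 2, polar coordinates and Fubini's theorem, for almost every $\lambda\in(0,1)$ we have $\lambda x+(1-\lambda)x'\in A$ for almost all $(x,x')\in A^2$.

For such $\lambda$, the continuous function $\varphi=\mathbf 1_{\lambda A}*\mathbf 1_{(1-\lambda)A}$ vanishes almost everywhere outside $A$. Let $A^*$ be the set of density points of $A$. If $x,x'\in A^*$, then $\varphi(\lambda x+(1-\lambda)x')$ is the volume of the intersection of two sets having density one at $\lambda x$, so it is positive. Hence

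$$A^*\subseteq\lambda A^*+(1-\lambda)A^*\subseteq\{\varphi>0\}\subseteq A^*.$$

So $A^*$ is open and is closed under $\lambda$-combinations for a dense set of $\lambda$. It is therefore convex. The two sets of density points are disjoint and cover almost all of the cube. Separating them by a hyperplane shows that $E_c$ is a halfspace up to a null set.

Call these hyperplanes *level hyperplanes*. Since the sets $E_c$ are nested, distinct level hyperplanes do not meet in the open cube.

*Step 4: Sparsity.* Suppose that $E_c=\{w^\top x>b\}$ is nontrivial and that the unit vector $w$ is not $s$-sparse. By compactness, there is $\gamma>0$ such that every $s$-sparse unit vector has a component of length at least $\gamma$ in $w^\perp$. We construct a thin cell on which sparse trees make too little progress.

Use coordinates $(y,\rho)\in w^\perp\times\mathbb R$, with $\rho=w^\top x-b$ and with the origin in the open cube. Fix a cube $\Gamma\subset w^\perp$ centered at zero such that $2\Gamma\times[-12h,12h]$ lies in the open cube for all small $h$. A nonnegative affine function $\ell$ on $2\Gamma$ satisfies

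$$\tfrac12\ell(0)\le\ell\le\tfrac32\ell(0)\ \text{ on }\Gamma,\qquad\ell\le2\ell(0)\ \text{ on }2\Gamma.\tag{A.9}$$

Consider any other level hyperplane meeting $\Gamma\times[-3h,3h]$. It avoids $2\Gamma\times\{0\}$, so it is the graph of an affine function of constant sign on $2\Gamma$. By (A.9), this function is bounded by $12h$ there. All such graphs are therefore ordered on $2\Gamma$. Nestedness with $E_c$ puts each corresponding level set above its graph.

Let $\ell_+$ be a level graph meeting $\Gamma\times(0,h]$ if one exists, and let $\ell_+\equiv h$ otherwise. Define $\ell_-$ symmetrically. The cell

$$t=\{(y,\rho):y\in\Gamma,\ \ell_-(y)<\rho\le\ell_+(y)\}$$

lies in $\Gamma\times[-3h,3h]$. It has positive volume on both sides of $\rho=0$, so $V_0:=\min_\beta\int_t(m-\beta)^2dx$ is positive.

For each $c'$, the set $E_{c'}\cap t$ is almost everywhere $t\cap\{\rho>\ell_{c'}(y)\}$. Here $\ell_{c'}$ is $\ell_-$, $\ell_+$, or a level graph between them, and it is nondecreasing in $c'$ throughout $2\Gamma$. Let $\nu_y$ be the image under $m$ of length measure on the fiber of $t$ over $y$. For almost every $y$ and all rational $c'<c''$,

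$$\nu_y((c',c''])=(\ell_{c''}-\ell_{c'})(y).$$

By (A.9), $\nu_{y'}\le3\nu_y$ for almost all $y,y'\in\Gamma$. Averaging over $y'$ gives

$$\min_\beta\int(v-\beta)^2\,d\nu_y(v)\ge\frac{V_0}{3|\Gamma|}.\tag{A.10}$$

Let $f_{\min}=\operatorname{ess\,inf}f$, and choose $H$ with $2^{-H}D<f_{\min}/6$. Applying Condition 1 repeatedly gives a depth-$H$ tree of $s$-sparse splits on $t$ whose squared error is at most $2^{-H}V(t)\le2^{-H}DV_0$.

Each of its fewer than $2^H$ splits cuts only the fibers over a strip of width at most $6h/\gamma$. For small $h$, these strips cover at most half of $\Gamma$, whatever the tree. The tree is constant on each remaining fiber, so by (A.10) its squared error is at least $f_{\min}V_0/6$. This is a contradiction. $\blacksquare$

### A.5 Proof of Theorem 5

Assume that $R>0$, and discard null parts of $\mathcal T$. Let $c_t$ be the mean of $m$ on $t$, and let $g=\sum_tc_t\mathbf 1_t$. Put

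$$\xi=R/45,\qquad M=\sqrt sD,\qquad\gamma=\xi^2/M.$$

For each nontrivial level $c$, Theorem 4 gives $L_c(x)=w^\top x-b$ with $\{m>c\}=\{L_c>0\}$ almost everywhere. Since $w$ is an $s$-sparse unit vector, $\|w\|_1\le\sqrt s$ and $\|w\|_\infty\ge1/\sqrt s$. The latter implies that $L_c(X)$ has density at most $M$.

*Step 1: Removing extreme parts.* Call $t$ *low* if $\mathbb P(m\le c_t)\le\xi$, *high* if $\mathbb P(m>c_t)\le\xi$, and *central* otherwise. On the union of the low parts, $m-g$ has mean zero and is negative only on an event of probability at most $\xi$. Its $L^1$ norm there is thus at most $4\xi$. The high parts behave in the same way. Together they contribute at most $16\xi$ to $R=\mathbb E(m-g)^2$.

Let $\mathcal B$ be the event that $|L_c(X)|\le\gamma$ for some nontrivial level $c\in\xi\mathbb Z\cap[-1,1]$. Then $\mathbb P(\mathcal B)\le(3/\xi)\,2M\gamma=6\xi$.

Let $\mathcal G$ be the event that $X$ lies in a central part, $|m-g|>\xi$, and $\mathcal B$ fails. We have

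$$45\xi=R\le16\xi+24\xi+\xi^2+4\mathbb P(\mathcal G),$$

so $\mathbb P(\mathcal G)\ge\xi$.

*Step 2: A margin on $\mathcal G$.* Let $x\in\mathcal G\cap t$ satisfy $m(x)>c_t+\xi$. Choose $c\in\xi\mathbb Z$ with $c_t\le c<m(x)$. Outside a null set, this level is nontrivial and $L_c(x)>\gamma$.

Since $t$ is central, some point $z$ of the cube has $L_{c_t}(z)\le-\xi/M$. Put $\lambda=\gamma/\sqrt s$ and $x'=(1-\lambda)x+\lambda z$. Then $L_c(x')>0$, so nestedness gives $L_{c_t}(x')\ge0$. It follows that

$$L_{c_t}(x)\ge\frac{\lambda\xi}M=\frac{\xi^3}{M^2\sqrt s}.$$

The case $m(x)<c_t-\xi$ is symmetric, with the sign of $L_{c_t}$ reversed. Since $(m-c_t)L_{c_t}\ge0$ almost everywhere,

$$\sum_{t\text{ central}}\mathbb E[(m-c_t)L_{c_t}\mathbf 1_t]\ge\frac{\xi^5}{M^2\sqrt s}.\tag{A.11}$$

*Step 3: Axis-aligned gains.* For every coordinate $j$ and threshold $v$,

$$|\mathbb E[(m-c_t)\mathbf 1_t\mathbf 1_{X_j>v}]|\le\sqrt{\mathbb P(X\in t)\,\Delta_1(t)}.$$

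Now use $x_j=\int_0^1\mathbf 1_{x_j>v}\,dv$, the bound $\|w\|_1\le\sqrt s$, and the Cauchy–Schwarz inequality. They show that the left side of (A.11) is at most $(s\sum_t\Delta_1(t))^{1/2}$. This proves (4).

The risks of population CART therefore satisfy $R_{h+1}\le R_h-c_0R_h^{10}$ with $c_0=45^{-10}(sD)^{-4}$. Hence $R_{h+1}^{-9}\ge R_h^{-9}+9c_0$, which gives the last assertion. $\blacksquare$

## B Proofs of the Corollary and the Proposition

### B.1 Proof of Corollary 6

For $\alpha>1/2$, the lower bound is Theorem 2. For $\alpha<1/2$, take $X$ uniform and $Y=\operatorname{sign}(X_j-1/2)$. These $p$ models lie in $\mathrm{SID}(0,1)$. They have the orthogonality properties of Section A.2 with $\sigma=1$, so the same argument gives $q/\tau^2\ge p/16$ for $p\ge64$.

For the upper bounds, put $k=1$ if $\alpha<1/2$ and $k=s$ otherwise. Define $\Psi(A,\pi)=\max_{|\beta|\le1}(2\beta A-\beta^2\pi)$. Then

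$$V(t)=\mathbb E[m^2\mathbf 1_t]-\Psi\big(\mathbb E[Y\mathbf 1_t],\,\mathbb P(X\in t)\big).$$

Errors of size $\tau$ in both arguments change $\Psi$ by at most $3\tau$. Using the resulting maximizer as a leaf value adds at most $6\tau$ to the risk.

Since $f\le D$, a grid of weights and thresholds on each support gives at most $C(s,D,\tau)\binom pk$ splits with the following property: every $k$-sparse split disagrees with one of them with probability at most $\tau$. At each node, use four queries per candidate and maximize the estimated sum of $\Psi$ over the two children. The chosen split has gain at least $\Delta_k(t)-18\tau$.

Let $R_h$ be the sum of $V$ over the nodes at depth $h$. Condition 1 and Theorem 5 give, respectively,

$$R_{h+1}\le\alpha R_h+18\cdot2^h\tau\quad(k=s),\qquad R_{h+1}\le R_h-c_0R_h^{10}+18\cdot2^h\tau\quad(k=1).$$

The sequence $R_h$ is nonincreasing. We can therefore choose first $H$ and then $\tau$, both independently of $p$, so that $R_H+6\cdot2^H\tau\le\epsilon$. The cost is $O(p^k)$. $\blacksquare$

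### B.2 Proof of Proposition 7

Fix an integer $K\ge2(s-1)/\alpha$, and again write $u(z)=\sum_iz_i$.

*One block.* Let $g_\pm$ be the uniform density on $\{z\in[-1,1]^s:0<\pm u(z)<\gamma\}$. Let $J_i'$ be the operator that integrates out $z_i$ and replaces it by a uniform coordinate on $[-s-1,-s]$.

The $z_i$-integrals of $g_+$ and $g_-$ stay bounded as $\gamma\to0$. They agree unless $\sum_{j\ne i}z_j$ is within $\gamma$ of $\pm1$. Hence $\|J_i'(g_+-g_-)\|_1=O(\gamma)$, and

$$\prod_i(I-J_i')(g_+-g_-)=g_+-g_-+g_0,\qquad\|g_0\|_1=O(\gamma).$$

The remainder $g_0$ is supported in $\{u<0\}\setminus[-1,1]^s$. Let $\nu_+$ and $\nu_-$ be the positive and negative parts of the displayed function, normalized to be densities. They are bounded and have the same $(s-1)$-dimensional marginals. Also $\nu_-(u>0)=0$, and $\zeta:=\nu_+(u\le0)\le1/K$ for small $\gamma$.

*Limiting the errors.* Define a random set $E\subseteq\{1,\dots,K\}$ with $|E|<s$ by

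$$\mathbb P(E=T)=\zeta^{|T|}\sum_{i=0}^{s-1-|T|}(-1)^i\binom{K-|T|}i\zeta^i.$$

The terms decrease in absolute value, so these numbers are nonnegative. Möbius inversion shows that they sum to one and that $\mathbb P(E\supseteq T)=\zeta^{|T|}$ whenever $|T|<s$.

Given $E$, draw $K$ independent blocks from $\nu_+$. Condition those indexed by $E$ on $u\le0$, and the others on $u>0$. Call the joint law $\mu_+$. Under $\mu_+$, any $s-1$ blocks are independent with law $\nu_+$, and at most $s-1$ blocks have $u\le0$. Put $\mu_-=\nu_-^{\otimes K}$.

*The model.* Let $Y$ be a fair sign. Draw two groups of $K$ blocks from $\mu_+\otimes\mu_-$ if $Y=1$, and from $\mu_-\otimes\mu_+$ if $Y=-1$. Rescale these $k=2Ks$ coordinates into $[0,1]$, and append independent uniform features.

The density is bounded independently of $p$. Any $s-1$ features have the same law under both labels. Moreover, $Y=1$ exactly when some block in the first group has $u>0$, so $Y=m(X)$.

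Consider a cell in which $Y=1$ has conditional probability $\pi\le1/2$. By averaging, some block in the first group has $u\le0$ on at most a fraction $(s-1)/K$ of the positive class in this cell. That block has $u\le0$ on the whole negative class. Splitting on it leaves conditional squared error at most

$$4\pi(s-1)/K\le2\alpha\pi\le\alpha\cdot4\pi(1-\pi).$$

If $\pi>1/2$, use the second group instead. Thus $m\in\mathrm{SID}(\alpha,s)$. $\blacksquare$
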